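\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\eps}{\varepsilon}

\title{The Worst Case of Global Adaptive Generative Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global adaptive generative adjustment (GAGA) algorithm learns one ridge penalty per coefficient, and its guarantees were proved for orthogonal designs. With growth factor $\alpha=1$, its update is the EM step of sparse Bayesian learning.
In this article, we determine how much can be guaranteed on an arbitrary full-rank design with $p$ columns.
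The supremum of the fitted sums of squares for which the null model can be the only fixed point is exactly $\sum_{i=1}^p(\sqrt{i\alpha}+\sqrt{i\alpha-1})^2$.
Even the best fixed point, chosen with knowledge of the signal, has worst-case prediction risk $(2+o(1))\alpha p^2$, against $p$ for least squares. The default algorithm can suffer this loss on a signal with one non-zero coefficient.
When the condition number is at most $\kappa$, the worst-case risk of the best fixed point has exact order $\alpha p\min\{p,\log(e\kappa)\}$.
Finally, when the variance is estimated from $N\gg\alpha p$ observations, it grows to $N(e^{(2+o(1))\alpha p^2/N}-1)$.
\end{abstract}

\section{Introduction}

Ridge regression with a separate data-driven penalty for each coefficient has a long history. It includes the iteration of \citet{hk}, sparse Bayesian learning \citep{tipping} and the adaptive ridge \citep{fn,dai}. The GAGA algorithm of \citet{gaga} belongs to this family. It starts from least squares, and alternates a ridge fit with an update of the penalties that involves a growth factor $\alpha$.

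The error bounds for these methods rest on favourable designs. \citet{gaga} assume orthogonal columns and find a phase change: a penalty diverges exactly when the standardized least-squares coefficient is smaller than $\sqrt\alpha+\sqrt{\alpha-1}$ in absolute value. Their consistency theorems follow from it, and their software documentation lists non-orthogonal designs as unfinished work \citep{pkg}. \citet{hem} had found the corresponding threshold for the Hoerl--Kennard iteration. For sparse Bayesian learning, \citet{ya} treat orthogonal designs and ask which other designs their results cover. \citet{abcp} study the mean squared error for orthogonal regressors and in a large-sample limit, and \citet{xs} describe stationary points for i.i.d.\ Gaussian designs.

The closest negative results concern other estimators. \citet{dfku} show that ridge regression with one penalty can be arbitrarily worse than principal component regression. \citet{zwj} construct designs on which coordinate-separable penalties have a bad local minimum. We know of no earlier result showing that \emph{every} fixed point of GAGA or of sparse Bayesian learning can be worse than least squares by an unbounded factor.

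This article makes three contributions.
Firstly, we find the exact design-free form of the phase change, and deduce that the best fixed point has worst-case risk $(2+o(1))\alpha p^2$. For $\alpha=1$, all stationary points of the marginal likelihood can thus predict about $2p$ times worse than least squares. The lower bound concerns all fixed points, so no initialization or restart scheme avoids it.
Secondly, we determine the order of this risk for every condition number.
Thirdly, we examine two modifications. Estimating the variance makes the loss exponential. Changing the update does not keep the loss of order $p$ as long as the new rule shrinks every coefficient that it retains.

The mechanism is that one direction of the data may be reachable only by $i$ columns acting together. It is then charged $i$ penalties, and its phase change occurs with $i\alpha$ in place of $\alpha$. Our extremal design is a flat limit in the sense of \citet{df}. For kernel smoothers with one scale parameter, \citet{batu} showed that flat-limit fits interpolate between consecutive polynomial fits. We prove a version of this fact that is uniform over $p$ free penalties. Our second design is a Pick matrix, whose displacement structure and ill-conditioning are classical \citep[see][]{bt}.

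Section 2 states the results, Section 3 evaluates the thresholds in a few dimensions, and Section 4 concludes. The Appendix contains the proofs.

\section{The GAGA Algorithm on General Designs}

We first treat the algorithm with known variance, and then turn to its variants.

\subsection{A Start From the Fixed Points}

Let $y=X\beta^*+\eps$ with $\eps\sim N(0,I)$, where $X=(x_1,\dots,x_p)\in\mathbb R^{N\times p}$ has full column rank. Write $G=X^TX$ and $b=G^{-1}X^Ty$, and let $P$ be the projection on the column space of $X$. Least squares has risk $\mathbb E\|X(b-\beta^*)\|^2=p$ on every design.

We use the reciprocals $\gamma_j=1/\lambda_j$ of the penalties. With $\Lambda=\diag(\lambda)$, put
\[
D(\gamma)=(G+\Lambda)^{-1},\qquad \hb(\gamma)=D(\gamma)X^Ty,\qquad H(\gamma)=XD(\gamma)X^T .
\]
These extend continuously to $[0,\infty)^p$, where $\gamma_j=0$ means that column $j$ is dropped. Let $S(\gamma)=\{j:\gamma_j>0\}$. For $\alpha\ge1$, the GAGA iteration is $\gamma^{(k+1)}=(\gamma^{(k)})^+$, where
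\begin{equation}\label{update}
\gamma_j^+=\big(\hb_j(\gamma)^2+D_{jj}(\gamma)\big)/\alpha .
\end{equation}
The \emph{default start} is $\lambda^{(1)}=0$, which gives $\gamma_j^{(2)}=(b_j^2+(G^{-1})_{jj})/\alpha$. After the iteration, GAGA computes the final ridge estimate
\[
\tb(\gamma)=\hb(\alpha\gamma)
\]
and truncates some of its coordinates to zero. As in \citet{gaga}, the \emph{output} is the result of these two steps at a limit point of the sequence $\gamma^{(k)}$.

Let $\F(X,y)\subset[0,\infty)^p$ be the set of fixed points of \eqref{update}. It is compact and contains $0$. By Lemma \ref{limit}, it contains every limit point of the iteration, whatever the start. For $\alpha=1$ it contains all stationary points of the marginal likelihood, including those on the boundary. Define
\[
\tau_i=\sqrt{i\alpha}+\sqrt{i\alpha-1},\qquad T_p=\sum_{i=1}^p\tau_i^2 .
\]
Since $\tau_i^2+\tau_i^{-2}=4i\alpha-2$, we have $T_p=2\alpha p(p+1)-O(p)$. Let $V_\delta$ be the square Vandermonde matrix with entries $(V_\delta)_{ij}=(\delta j)^{i-1}$.

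On an orthogonal design, GAGA can discard all columns only if $\|Py\|^2\le p\tau_1^2$. Theorem \ref{exact} gives the exact replacement for this bound.

\begin{thm}\label{exact}
Let $\alpha\ge1$ and $p\ge1$.\\
(1) For all $X$ and $y$, some $\gamma\in\F(X,y)$ satisfies $\|Py-X\tb(\gamma)\|^2\le T_p$. In particular, a non-zero fixed point exists whenever $\|Py\|^2>T_p$.\\
(2) If $y\in\mathbb R^p$ and $|y_i|<\tau_i$ for all $i$, then $\F(V_\delta,y)=\{0\}$ for all small $\delta>0$. So $T_p$ cannot be lowered in either claim of (1).\\
(3) Delete columns one at a time, removing one of the $s$ remaining columns whenever this raises the residual sum of squares by at most $4s\alpha$. On the columns left, the default iteration satisfies $\|Py-X\tb(\gamma^{(k)})\|^2\le2\alpha p(p+1)$ for all $k\ge2$.
\end{thm}

Part (2) also holds for the relevance vector machine with a wide Gaussian kernel on any $p$ distinct points of the line; see Remark \ref{rvm}.

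To pass to the risk, we let an oracle choose the fixed point:
\begin{equation}\label{risk}
\Rk(p,\alpha)=\sup_{X,\beta^*}\ \mathbb E\min_{\gamma\in\F(X,y)}\|X(\tb(\gamma)-\beta^*)\|^2 .
\end{equation}
For a standard normal $g$, put $\pi_\alpha=\mathbb P(|g|\ge\tau_1)+\sum_{i\ge1}\mathbb P(|g|\ge\tau_i)$. Then $\pi_2<0.032$, and $\pi_\alpha\to0$ as $\alpha\to\infty$.

\begin{thm}\label{riskthm}
Let $p\to\infty$. The terms $o(1)$ below are uniform in $\alpha$.\\
(1) For $\alpha\ge1$, we have $\Rk(p,\alpha)=(2+o(1))\alpha p^2$.\\
(2) For $\alpha>1$, there are a design and a signal with one non-zero coefficient such that $\|X\beta^*\|^2=(2+o(1))\alpha p^2$ and, with probability at least $1-\pi_\alpha-3/p$, the output from the default start is the zero vector. The cosine between the true column and each other column can be made arbitrarily small.
\end{thm}

In part (2), take $\alpha=\log^2p$, add zero rows until $N=\lceil\alpha p^2\rceil$, and rescale the columns so that $\|x_j\|^2=N$. Then $\|\beta^*\|^2\to2$, and every hypothesis of the consistency theorem of \citet[Theorem 2.2]{gaga} holds except orthogonality. Nevertheless the output is zero with probability tending to one. This is more than a failure to identify coefficients. The prediction error per observation tends to $2$ in probability, while least squares has $p/N\to0$.

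We next ask how much collinearity is needed. Let $\kappa(X)$ be the condition number of $G$ after the columns are scaled to unit length. Let $\Rk(p,\alpha,\kappa)$ be the supremum \eqref{risk} restricted to $\kappa(X)\le\kappa$.

\begin{thm}\label{cond}
There is an absolute constant $c>0$ such that the following holds for all $p,\alpha,\kappa\ge1$.\\
(1) We have
\[
c\,\alpha p\min\{p,\log(e\kappa)\}\le\Rk(p,\alpha,\kappa)\le20\,\alpha p\min\{p,\log(e\kappa)\}.
\]
For $\alpha\ge2$, the lower bound remains true if the oracle may replace $\tb(\gamma)$ by any vector supported on $S(\gamma)$.\\
(2) If $\kappa(X)\le\kappa$, the default iteration satisfies, for all $y$ and $k\ge2$,
\[
\|Py-X\tb(\gamma^{(k)})\|^2\le10\,\alpha p\log(e\kappa p).
\]
\end{thm}

For $\alpha\ge2$ the lower bound therefore covers the truncated output and any refit on the selected model. For $p\le\kappa\le e^p$, the final ridge estimate from the default start has worst-case risk of exact order $\alpha p\log(e\kappa)$.

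\subsection{Other Versions of the Algorithm}

Let $N>p$. Algorithm 2 of \citet{gaga} also updates a variance estimate $v$:
\begin{equation}\label{update2}
\gamma_j^+=\frac{\hb_j^2+vD_{jj}}{\alpha},\qquad v^+=\frac{\|y-X\hb\|^2+v\tr H}{N},
\end{equation}
where $\hb,D,H$ are evaluated at $\gamma/v$. (We read $\hb^T\hb$ inside the trace of their equation (2) as $\hb\hb^T$.) The final ridge estimate is $\tb(\gamma/v)$. Define $\Rk'(N,p,\alpha)$ as in \eqref{risk}, with the minimum taken over the fixed points $(\gamma,v)$ of \eqref{update2}. Put
\[
\Pi=\prod_{i=1}^p\big(1+\tau_i^2/N\big).
\]

\begin{thm}\label{var}
Let $p\to\infty$, where $N\ge2p$ and $\alpha\ge1$ may depend on $p$.\\
(1) If $\alpha p^2/N\to\infty$, there are designs and signals with $\|X\beta^*\|^2\ge N\Pi^{1-o(1)}$ for which, with probability tending to one, every fixed point has $\gamma=0$.\\
(2) If $\alpha p/N\to0$, then
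\[
\log\big(1+\Rk'(N,p,\alpha)/N\big)=(2+o(1))\,\alpha p^2/N .
\]
\end{thm}

So prediction consistency over all designs requires $N\gg\alpha p^2$. When $N$ is proportional to $p$, the algorithm can return zero from every start at a signal-to-noise ratio that is exponential in $p$.

Finally, we consider other updates, again with known variance. Allow $\lambda\in[0,\infty]^p$. For $\lambda_j<\infty$, put
\[
h_j=1-\lambda_jD_{jj}\in(0,1],\qquad \zeta_j=\hb_j^2/(h_jD_{jj}).
\]
A \emph{rule} is a set $\mathcal A\subset[0,\infty)\times(0,1]$, and $\lambda$ \emph{obeys} it if $(\zeta_j,h_j)\in\mathcal A$ whenever $\lambda_j<\infty$. On an orthonormal design, $\zeta_j=b_j^2$ and $\hb_j=h_jb_j$, so $\mathcal A$ is the graph of a scalar shrinkage rule. If an update is a function of $(\lambda_j,\hb_j^2,D_{jj})$ that respects column rescaling, then its fixed points obey the rule that it defines on one column. Let
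\[
T_p(\mathcal A)=\sup_{X,y}\ \inf_{\lambda\text{ obeys }\mathcal A}\|Py-X\hb\|^2,\qquad
\mu(u)=\inf_{(\zeta,h)\in\mathcal A,\ \zeta\le u}\zeta(1-h).
\]

\begin{thm}\label{rule}
(1) If $0<u\le p\,\mu(u)$, then $T_p(\mathcal A)\ge pu/4$. Hence $T_p(\mathcal A)/p\to\infty$ if $\mu(u)>0$ for all $u$.\\
(2) If $(\zeta,1)\in\mathcal A$ for all $\zeta>u\ge0$, then $T_p(\mathcal A)\le pu$.
\end{thm}

For example, the Hoerl--Kennard and adaptive ridge updates $\lambda_j=a/\hb_j^2$ have $\mu\ge a$, so they lose at least $ap^2/4$. The condition in (2) says that large coefficients are not shrunk at all, an exact form of the unbiasedness advocated by \citet{fl}.

\section{Numerical Illustration}

We report no simulation. Table \ref{tab} evaluates the thresholds in the dimensions of the first three experiments of \citet{gaga}. Their high-dimensional experiment has $N=1000$, $p=500$ and $\alpha=2$, for which $\log\Pi>500$. These are worst cases in exact arithmetic. By Theorem \ref{cond}, a known-variance loss of order $\alpha p^2$ requires an exponentially large condition number, so there is no conflict with the good performance seen in those experiments.

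\begin{table}[h]
\caption{The supremum of $\|Py\|^2$ when $0$ is the only fixed point, rounded.}\label{tab}
\centering
\begin{tabular}{llrrr}
\toprule
 & Design & $p=8$ & $p=40$ & $p=500$\\
\midrule
$\alpha=1$ & orthogonal, $p\tau_1^2$ & 8 & 40 & 500\\
 & arbitrary, $T_p$ & 126 & 3198 & 499997\\
$\alpha=2$ & orthogonal, $p\tau_1^2$ & 47 & 233 & 2914\\
 & arbitrary, $T_p$ & 272 & 6479 & 1000999\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

On general designs, the single threshold of the GAGA phase change becomes the sequence $\tau_1,\dots,\tau_p$. This fixes the worst-case risk of the best fixed point, including the leading constant, for GAGA and for sparse Bayesian learning. Collinearity costs a factor $\min\{p,\log(e\kappa)\}$, and estimating the variance exponentiates the design-free loss. Our upper bounds concern the ridge estimate before truncation. For the default start, as opposed to the best fixed point, the two bounds match when $p\le\kappa\le e^p$. Whether the default start can lose more than order $\alpha p^2$ on still worse designs remains open.

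\appendix

\section{Phase Change on General Designs}

Replacing $x_j$ by $ax_j$ and $\gamma_j$ by $\gamma_j/a^2$ commutes with the iteration and preserves the fitted values. So we may rescale columns freely. Put $\Gamma=\diag(\gamma)$ and $C=I+X\Gamma X^T$. The Woodbury identity gives
\[
H=I-C^{-1},\qquad DX^T=\Gamma X^TC^{-1},\qquad D_{jj}=\gamma_j(1-h_j),\qquad \hb_j^2=\gamma_jt_j,
\]
where $h_j=\gamma_jx_j^TC^{-1}x_j\in[0,1)$ and $t_j=\gamma_j(x_j^TC^{-1}y)^2$. Therefore
\begin{equation}\label{ratio}
\gamma_j^+=\gamma_j\frac{1+t_j-h_j}{\alpha},\qquad \sum_jt_j=y^TH(I-H)y,\qquad \sum_jh_j=\tr H .
\end{equation}
Thus $\gamma$ is a fixed point if and only if $t_j=\alpha-1+h_j$ for all $j\in S=S(\gamma)$. Summing over $S$, every fixed point satisfies
\begin{equation}\label{balance}
y^TH(I-H)y=(\alpha-1)|S|+\tr H .
\end{equation}

Passing from $H$ to $\tilde H=H(\alpha\gamma)$ keeps the eigenvectors and maps an eigenvalue $h$ to $\tilde h=\alpha h/(1+(\alpha-1)h)$. We have $h\le\tilde h\le\alpha h$. Also $\alpha\tilde h\le\alpha-1+h$, which reduces to $(\alpha-1)(1-h)^2\ge0$. Since $\rank H=|S|$,
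\begin{equation}\label{tilde}
\|Py-X\tb\|\le\|Py-X\hb\|,\quad \tilde H\preceq\alpha H,\quad \alpha\tr\tilde H\le(\alpha-1)|S|+\tr H .
\end{equation}
By the first inequality, it suffices to prove our upper bounds for $\hb$.

\begin{lem}\label{stair}
Let $\delta\to0$ along a sequence, and let $H_\delta$ be the matrix $H$ for the design $V_\delta$ and arbitrary penalties in $[0,\infty]^p$. Suppose that $H_\delta\to H_0$, and put $i=\max\{1,\rank H_0\}$.\\
(1) $H_0=\diag(1,\dots,1,h,0,\dots,0)$, with $h\in[0,1]$ in position $i$.\\
(2) If $H_\delta=H(\gamma_\delta)$ for non-zero $\gamma_\delta\in\F(V_\delta,y_\delta)$, and $y_\delta\to y$, then $|y_i|\ge\tau_i$.
\end{lem}

\begin{proof}
(1) Let $Z=\diag(\delta,2\delta,\dots,p\delta)$. The companion matrix $J_\delta$ of $\prod_j(z-\delta j)$, with ones on the superdiagonal, satisfies $J_\delta V_\delta=V_\delta Z$. It converges to the shift $J$ given by $Je_1=0$ and $Je_{l+1}=e_l$. With $W=C^{-1}V_\delta\Gamma^{1/2}$,
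\[
(I-H_\delta)J_\delta H_\delta=C^{-1}J_\delta V_\delta\Gamma V_\delta^TC^{-1}=WZW^T .
\]
Since $WW^T=H_\delta(I-H_\delta)\preceq I/4$, this matrix has norm at most $p\delta/4$. The bound extends to zero penalties by continuity. Hence $(I-H_0)JH_0=0$.

If $U$ is the range of $H_0$, this says that $JU\subset\ker(I-H_0)\subset U$. The non-zero invariant subspaces of $J$ are the spaces $\operatorname{span}(e_1,\dots,e_l)$. So either $H_0=0$, or $U=\operatorname{span}(e_1,\dots,e_i)$ and $H_0$ is the identity on $JU=\operatorname{span}(e_1,\dots,e_{i-1})$. The claim follows because $H_0$ is symmetric and $0\preceq H_0\preceq I$.

(2) Suppose $H_0\ne0$. Then $h>0$, and eventually $|S(\gamma_\delta)|=\rank H_\delta\ge i$. Taking limits in \eqref{balance} gives
\[
y_i^2h(1-h)\ge(\alpha-1)i+(i-1)+h=i\alpha-1+h>0 .
\]
Thus $h<1$, and by the Cauchy--Schwarz inequality
\[
y_i^2\ge\frac{i\alpha-1}{h}+\frac{i\alpha}{1-h}\ge\tau_i^2 .
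\]
Suppose $H_0=0$. Then $C\to I$, and so $\sum_j\gamma_{\delta,j}=C_{11}-1\to0$. For $j\in S(\gamma_\delta)$, the fixed point equation reads
\[
(x_j^TC^{-1}y_\delta)^2=(\alpha-1)/\gamma_{\delta,j}+x_j^TC^{-1}x_j .
\]
Every column tends to $e_1$. This forces $\alpha=1$ and $y_1^2=1=\tau_1^2$.
\end{proof}

\begin{rem}\label{rvm}
The proof works for nodes $\delta u_j$ with any distinct $u_j$. It also works for $B_\delta V_\delta$ whenever $B_\delta$ tends to an invertible upper triangular matrix: use $B_\delta J_\delta B_\delta^{-1}$, whose limit acts on the spaces $\operatorname{span}(e_1,\dots,e_l)$ as $J$ does. Now consider the kernel design $X_{lj}=e^{-\delta(u_l-u_j)^2/2}$. The polynomial interpolating $z\mapsto e^{u_lz}$ at the nodes $\delta u_j$ tends to the Taylor polynomial. So, after column rescaling, $X=B_\delta V_\delta$ with $(B_\delta)_{li}\to u_l^{i-1}/(i-1)!$. An orthogonal change of coordinates makes this invertible limit upper triangular. The lemma then holds with $y_i$ the coefficient of the $i$th orthonormal polynomial on $u_1,\dots,u_p$.
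\end{rem}

The next lemma shows that the same thresholds suffice on every design.

\begin{lem}\label{exist}
Suppose that $X$ has $s$ columns and $b_j^2>\tau_s^2(G^{-1})_{jj}$ for all $j$. Then some fixed point satisfies $\|Py-X\hb\|^2\le s\alpha$.
\end{lem}

\begin{proof}
Rescale so that $R=G^{-1}$ has unit diagonal and $b_j>\tau_s$.

If $s=1$, the fixed point equation is $b^2=f(h)$, where $f(h)=(\alpha-1)/h+\alpha/(1-h)$. We have $f(h)\to\tau_1^2$ as $h\downarrow h_*=\sqrt{\alpha-1}/\tau_1$, and $f(h)\to\infty$ as $h\uparrow1$. So there is a root in $(h_*,1)$. Its loss $f(h)(1-h)^2$ is a decreasing function of $h$, and is therefore at most $\tau_1^2(1-h_*)^2=\alpha$.

If $s\ge2$, put $a=s\alpha$, $u_0=\sqrt{a-1}\ge1$ and $w_0=u_0/\tau_s<1$. Then $u_0^2+w_0=\sqrt{a(a-1)}$. Consider the box
\[
\{(u,w):\ |u_j-b_j|\le\sqrt a,\ \ w_0\le w_j\le1\ \text{ for all }j\},
\]
and put $\lambda_j=\alpha/(u_j^2+w_j)$. On the box $u_j\ge u_0$, and $x/(x^2+w_0)$ decreases for $x\ge1$. Hence
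\[
\sum_j\lambda_j\le\frac{a}{u_0^2+w_0}=\frac1{w_0}-1,\qquad \sum_j\lambda_ju_j\le\frac{au_0}{u_0^2+w_0}=\sqrt a .
\]
Since $\Lambda\preceq\tr(\Lambda R)\,G$, the first bound gives $w_0R\preceq(G+\Lambda)^{-1}\preceq R$. Since $|R_{ij}|\le1$, the second gives $|(R\Lambda u)_j|\le\sqrt a$. So the continuous map
\[
(u,w)\mapsto\Big(b-R\Lambda u,\ \big(((G+\Lambda)^{-1})_{jj}\big)_j\Big)
\]
sends the box to itself, and has a fixed point by Brouwer's theorem. There $u=\hb$ and $w_j=D_{jj}$, so $\gamma=1/\lambda$ is fixed by \eqref{update}. Its loss is $(\Lambda u)^TR\,\Lambda u\le a$.
\end{proof}

\section{Properties of the Hyperparameter Sequence}

We treat \eqref{update} as \eqref{update2} with $v$ frozen at $1$. Put $\phi(x)=x-1-\log x$ and
\[
\ell(\gamma,v)=\log\det(vI+X\Gamma X^T)+y^T(vI+X\Gamma X^T)^{-1}y .
\]
Up to a constant, $-\ell/2$ is the log marginal likelihood under the prior $\beta\sim N(0,\Gamma)$ and noise variance $v$. The posterior means of $\beta_j^2$ and $\|y-X\beta\|^2$ are $\alpha\gamma_j^+$ and $Nv^+$. Jensen's inequality under the posterior, as in \citet{dlr}, gives for all positive $(\gamma,v)$ and $(\gamma',v')$
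\begin{equation}\label{em}
\begin{aligned}
&\ell(\gamma',v')-\ell(\gamma,v)+(\alpha-1)\sum_j\log(\gamma_j'/\gamma_j)\\
&\quad\le\alpha\sum_j\big[\phi(\gamma_j^+/\gamma_j')-\phi(\gamma_j^+/\gamma_j)\big]+N\big[\phi(v^+/v')-\phi(v^+/v)\big].
\end{aligned}
\end{equation}
With known variance we take $v'=v=1$, and the last term vanishes.

\begin{lem}\label{limit}
From any start, the iterates of \eqref{update} are bounded and their limit points are fixed points. The same holds for \eqref{update2} if $y\ne Py$.
\end{lem}

\begin{proof}
Zero coordinates stay zero, so we may assume $\gamma>0$. In \eqref{update2} we have $\|y-Py\|^2\le Nv^+\le\|y\|^2+pv$, so $v$ stays in a compact subset of $(0,\infty)$. In both iterations $\gamma$ is bounded, because $\|X\hb\|\le\|y\|$ and $D\preceq G^{-1}$. Moreover,
\begin{equation}\label{absorb}
\gamma_j^+\le\gamma_j\big(1+\gamma_j\|x_j\|^2\|y\|^2/v^2\big)/\alpha .
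\end{equation}
If $\alpha>1$, each coordinate therefore either stays bounded away from zero or eventually decreases geometrically. Let $I_0$ be the set of coordinates of the second kind. If $\alpha=1$, let $I_0$ be empty.

Apply \eqref{em} with $\gamma_j'=\gamma_j$ on $I_0$ and all other variables updated. The function $\ell$ is Lipschitz on the relevant compact set, so updating the coordinates in $I_0$ as well adds a summable error. Also $\ell+(\alpha-1)\sum_{j\notin I_0}\log\gamma_j$ is bounded below along the sequence. Summing over $k$ gives $\sum_k\phi(\gamma_j^{(k+1)}/\gamma_j^{(k)})<\infty$ for $j\notin I_0$, and likewise for $v$. Hence the differences of successive iterates tend to zero. The claim follows from the continuity of the update.
\end{proof}

\begin{lem}\label{invariant}
Suppose that $X$ has $s$ columns, $0<v\le\bar v$, and for all $j$
\[
b_j^2\ge4s\alpha\bar v\,(G^{-1})_{jj},\qquad \gamma_j\ge b_j^2/(4\alpha).
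\]
Then $\|Py-X\hb(\gamma/v)\|^2\le s\alpha\bar v$ and $\gamma_j^+\ge b_j^2/(4\alpha)$ for all $j$. In \eqref{update2}, also $Nv^+\le\|y-Py\|^2+(\alpha+1)s\bar v$.
\end{lem}

\begin{proof}
The vector $d=b-\hb$ satisfies $Gd=v\Lambda\hb$. So
\[
d^TGd=v\sum_jd_j(b_j-d_j)/\gamma_j\le\bar v\sum_jb_j^2/(4\gamma_j)\le s\alpha\bar v .
\]
Then $d_j^2\le(G^{-1})_{jj}\,d^TGd\le b_j^2/4$, and hence $\alpha\gamma_j^+\ge\hb_j^2\ge b_j^2/4$. The last claim follows from $\tr H\le s$.
\end{proof}

\section{Proof of Theorem \ref{exact}}

\begin{proof}
Deleting column $j$ from a model raises its residual sum of squares by $b_j^2/(G^{-1})_{jj}$, computed in that model. A fixed point for a subset of the columns, extended by zeros, is a fixed point for $X$.

(1) Delete columns as in (3), but with the threshold $\tau_s^2$. Suppose that this stops at a set $S$ of size $s$, with projection $P_S$. Then $\|Py-P_Sy\|^2\le T_p-T_s$. If $s=0$, take $\gamma=0$. Otherwise Lemma \ref{exist} gives a fixed point supported on $S$ with $\|P_Sy-X\hb\|^2\le s\alpha\le T_s$. The two errors are orthogonal, so their squares add to at most $T_p$.

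(2) Otherwise there are non-zero fixed points along a sequence $\delta\to0$. Along a subsequence their matrices $H$ converge, contradicting Lemma \ref{stair}(2). For these instances $Py=y$, and $\|y\|^2$ can be arbitrarily close to $T_p$.

(3) If $s$ columns are left, the deletions cost at most $\sum_{i>s}4i\alpha$. The vector $\gamma^{(2)}$ satisfies Lemma \ref{invariant} with $v=\bar v=1$, and by induction so does every later iterate. The total loss is at most $\sum_{i>s}4i\alpha+s\alpha\le2\alpha p(p+1)$.
\end{proof}

\section{Proof of Theorem \ref{riskthm}}

Put $\theta_i=(\tau_i-2\sqrt{\log p})_+$. Then $\sum_{i\le p}\theta_i^2=(2+o(1))\alpha p^2$ uniformly in $\alpha$, and this remains true after dropping $O(\log p)$ terms. We use the bound $\mathbb P(|g|\ge x)\le e^{-x^2/2}$.

\begin{proof}[Proof of (1)]
Theorem \ref{exact}(1) and Minkowski's inequality give $\Rk^{1/2}\le T_p^{1/2}+p^{1/2}$.

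For the lower bound, take $X=V_\delta$ and $\beta^*=V_\delta^{-1}\theta$, so that $y=\theta+\eps$ does not depend on $\delta$. Let $m=\lceil\log p\rceil$. For $i>m$ we have $\tau_i\ge2\sqrt{i-1}\ge2\sqrt{\log p}$. So, with probability at least $1-1/p$, $|y_i|<\tau_i$ for all $i>m$.

Fix such a $y$, and take any fixed points along $\delta\to0$. By Lemma \ref{stair}, $H_{ii}\to0$ for $i>m$. Since $0\preceq\tilde H\preceq\alpha H$, the corresponding rows of $\tilde H$ tend to zero. Hence
\[
\liminf_{\delta\to0}\ \min_{\gamma\in\F(V_\delta,y)}\|\tilde Hy-\theta\|^2\ge\sum_{i>m}\theta_i^2 .
\]
Fatou's lemma gives $\Rk\ge(1-1/p)\sum_{i>m}\theta_i^2$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $n=p-1$ and $\eta=1/p$. Take $\theta\in\mathbb R^n$ as above, except that $\theta_1=\theta_n=0$. With $V_\delta$ of size $n$, put
\[
X=\begin{pmatrix}V_\delta&\theta\\0&\eta\end{pmatrix},\qquad\beta^*=e_p .
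\]
The first $n$ columns tend to $e_1$, which is orthogonal to $x_p$. The response $y=x_p+\eps$ does not depend on $\delta$. A union bound shows that
\begin{equation}\label{good}
|y_i|<\tau_i\ \ (i\le n),\qquad |y_p|<\tau_1
\end{equation}
holds with probability at least $1-\pi_\alpha-2/p$. Fix such a $y$. We show that $\gamma^{(k)}\to0$ for all small $\delta$. By Fatou's lemma, one small $\delta$ then works with probability at least $1-\pi_\alpha-3/p$.

We first show that the first $n$ columns initially fit $\theta$ at almost no cost. Let $w=V_\delta^{-1}\theta$. We have $(V_\delta^{-1})_{ji}=\delta^{1-i}(V_1^{-1})_{ji}$ and $\theta_n=0$, so $w_j=O(\delta^{2-n})$. On the other hand $(V_1^{-1})_{jn}=\prod_{l\ne j}(j-l)^{-1}\ne0$. So for $j\le n$,
\[
(G^{-1})_{jj}\ge(V_\delta^{-1})_{jn}^2=c_j\delta^{2-2n}\quad\text{with }c_j>0 .
\]
A positive definite $p\times p$ matrix $D$ satisfies $D\preceq p\diag(D_{11},\dots,D_{pp})$. Since $\lambda_j^{(k+1)}\le\alpha/D_{jj}(\gamma^{(k)})$, we get $\Lambda^{(k+1)}\preceq\alpha p\,(G+\Lambda^{(k)})$. By induction, $G+\Lambda^{(k)}\preceq(1+\alpha p)^{k-1}G$, and so $\lambda_j^{(k+1)}\le\alpha(1+\alpha p)^{k-1}/(G^{-1})_{jj}$. For each fixed $k$, this gives
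\[
\sum_{j\le n}\lambda_j^{(k)}w_j^2=O(\delta^2).
\]

Next we follow the true coordinate. At step $k$, let $M$ be the matrix $I-H$ for the design $V_\delta$ and the first $n$ penalties. Then $0\preceq M\preceq I$ and
\[
\theta^TM\theta=\min_u\Big\{\|\theta-V_\delta u\|^2+\sum_{j\le n}\lambda_j^{(k)}u_j^2\Big\}=O(\delta^2).
\]
In particular $M\theta\to0$. Eliminating the first $n$ coordinates by a Schur complement gives
\[
D_{pp}=\big(\eta^2+\theta^TM\theta+\lambda_p^{(k)}\big)^{-1},\qquad \hb_p=D_{pp}\big(\eta y_p+\theta^TMy_{1:n}\big).
\]
By induction on $k$, as $\delta\to0$ the penalty $\lambda_p^{(k)}$ tends to the $k$th iterate of the one-column problem with design $\eta$ and response $y_p$. Since $|y_p|<\tau_1$, those iterates diverge. This is Theorem A.1 of \citet{gaga}, and also follows from Lemma \ref{limit} and the case $p=1$ of Theorem \ref{exact}(2).

So there is a $k_0$ such that $\gamma_p^{(k_0)}\|x_p\|^2\|y\|^2\le(\alpha-1)/2$ for all small $\delta$. By \eqref{absorb}, $\gamma_p^{(k)}$ decreases geometrically from then on. By Lemma \ref{limit}, every limit point has the form $(\gamma,0)$ with $\gamma\in\F(V_\delta,y_{1:n})$. For small $\delta$ this set is $\{0\}$, by \eqref{good} and Theorem \ref{exact}(2).
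\end{proof}

\section{Proof of Theorem \ref{cond}}

The lower bound rests on the following design.

\begin{lem}\label{pick}
For all $m\ge1$ and $A>0$, there are a design with $m$ columns and $\kappa(X)\le e^{8(m-1)}$, and a vector $\theta=X\beta^*$ with $\|\theta\|^2\le A^2m$, such that for all $\gamma$ and all $y=\theta+\eps$,
\[
\sum_jt_j\le\tfrac12\big(A^2+\|P\eps\|^2\big),\qquad \theta^T(I-H)\theta\ge\tfrac35A^2(m-\tr H).
\]
\end{lem}

\begin{proof}
Let $z_j=-j/(4m)$ and $G_{ij}=1/(1-z_iz_j)$. This is the Gram matrix of the linearly independent sequences $(z_j^l)_{l\ge0}$, so we may take $X=G^{1/2}$. Cauchy's formula $\det G=\prod_{i<j}(z_i-z_j)^2/\prod_{i,j}(1-z_iz_j)$ gives
\[
G_{jj}(G^{-1})_{jj}=\prod_{i\ne j}\Big(\frac{1-z_iz_j}{z_i-z_j}\Big)^2\le\Big(\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}\Big)^2\le(8e)^{2(m-1)} .
\]
Here we used $\binom{m-1}{j-1}\le2^{m-1}$ and $m^{m-1}/(m-1)!\le e^{m-1}$. Bounding the norms of the normalized Gram matrix and its inverse by their traces, we get $\kappa(X)\le m^2(8e)^{2(m-1)}\le e^{8(m-1)}$.

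Let $\Delta=\diag(1-z_j)$, whose entries lie in $[1,5/4]$. Comparing entries shows that
\begin{equation}\label{stein}
\Delta G+G\Delta=\mathbf 1\mathbf 1^T+\Delta G\Delta .
\end{equation}
Choose $\beta^*$ so that $X^T\theta=A\Delta^{-1}\mathbf 1$. Since $t_j=\hb_j\,x_j^T(y-X\hb)\ge0$, identity \eqref{stein} yields
\begin{align*}
\sum_jt_j&\le\hb^T\Delta X^T(y-X\hb)\\
&=A\mathbf 1^T\hb-\tfrac12(\mathbf 1^T\hb)^2+\eps^TX\Delta\hb-\tfrac12\|X\Delta\hb\|^2\le\tfrac12A^2+\tfrac12\|P\eps\|^2 .
\end{align*}
By \eqref{stein} again, $X^T\theta\theta^TX=A^2(G\Delta^{-1}+\Delta^{-1}G-G)$. Since $(DG)_{jj}=h_j$,
\[
\theta^TH\theta=\tr(DX^T\theta\theta^TX)=A^2\sum_j\omega_jh_j,\qquad \omega_j=\frac{2}{1-z_j}-1\in[\tfrac35,1].
\]
The same computation with $D=G^{-1}$ gives $\|\theta\|^2=A^2\sum_j\omega_j$. Subtracting proves the last claim.
\end{proof}

\begin{proof}[Proof of the lower bound in (1)]
Let $m=\min\{p,1+\lfloor\frac18\log\kappa\rfloor\}$, so that $m\ge\frac19\min\{p,\log(e\kappa)\}$. It suffices to prove a lower bound of order $\alpha pm$.

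If $m<4000$, take $X=I$ and $\beta_j^*=\tau_1/2$. For each $j$, with probability at least $1/3$ we have $|y_j|<\tau_1$, and then every fixed point has $\gamma_j=0$. The risk is at least $p\tau_1^2/12\ge\alpha p/12$, for any estimate supported on $S(\gamma)$.

If $m\ge4000$, take $\lfloor p/m\rfloor$ mutually orthogonal copies of the design and signal in Lemma \ref{pick}, with $A^2=\alpha m/8\ge500$. They have $n\ge p/2$ columns in total. Add $p-n$ orthonormal columns orthogonal to them, so that $\kappa(X)\le\kappa$. The problem separates over orthogonal blocks, and we ignore the added columns since they only increase the loss.

By Markov's inequality, $\|P\eps\|^2\le5n/4$ with probability at least $1/5$. On this event, sum Lemma \ref{pick} over the blocks and use \eqref{balance}. Every fixed point satisfies
\begin{equation}\label{dfbound}
(\alpha-1)|S|+\tr H\le\alpha n/16+5n/8 .
\end{equation}
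By \eqref{tilde}, $\tr\tilde H\le3n/4$. Applying the last claim of Lemma \ref{pick} at $\alpha\gamma$,
\[
\|\theta-\tilde Hy\|\ge\frac{\theta^T(I-\tilde H)\theta}{\|\theta\|}-\|P\eps\|\ge\frac3{20}A\sqrt n-\sqrt{5n/4}\ge\frac{A\sqrt n}{10}.
\]
So the loss is at least $\alpha pm/1600$. If $\alpha\ge2$, then \eqref{dfbound} also gives $|S|\le3n/4$. Letting $\gamma_j\to\infty$ for $j\in S$ in Lemma \ref{pick}, we get $\|\theta-P_S\theta\|^2\ge3A^2n/20$. This bounds from below the loss of every vector supported on $S$.
\end{proof}

For the upper bounds, scale the columns to unit length, so that $G\succeq I/\kappa$. With the convention $0/0=0$, put
\[
E(\gamma)=(Py)^TC^{-1}Py=\min_\beta\Big\{\|Py-X\beta\|^2+\sum_j\frac{\beta_j^2}{\gamma_j}\Big\}=\|Py-X\hb\|^2+\sum_jt_j .
\]
Up to a constant, $\ell(\gamma,1)$ equals $\ell(\gamma):=\log\det C+E(\gamma)$. Raising $\gamma_j$ by $x\ge0$ raises $\log\det C$ by at most $\log(1+x)$.

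\begin{proof}[Proof of the upper bound in (1)]
Let $\gamma_0=\min\{1,\sqrt{\alpha-1}\}$. If $\alpha>1$, put $\psi(0)=0$ and $\psi(x)=(\alpha-1)(3+\log^+(x/\gamma_0))$ for $x>0$. If $\alpha=1$, put $\psi=0$. The function $\ell(\gamma)+\sum_j\psi(\gamma_j)$ is lower semicontinuous and coercive on $[0,\infty)^p$. Let $\gamma$ minimize it.

We claim that $\gamma$ is a fixed point. We have $\gamma_j\partial_j\ell=h_j-t_j$. So $t_j=\alpha-1+h_j$ if $\gamma_j>\gamma_0$. Suppose that $0<\gamma_j\le\gamma_0$. The right derivative then gives $t_j\le\alpha-1+h_j$. We use the one-coordinate decomposition of \citet{ft}. Let $x=\gamma_jx_j^T(C-\gamma_jx_jx_j^T)^{-1}x_j\le\gamma_0$, so that $h_j=x/(1+x)$. By the Sherman--Morrison formula, setting $\gamma_j=0$ changes $\ell$ by
\[
t_j(1+x)-\log(1+x)\le(\alpha-1)(1+x)+x^2/2\le\tfrac52(\alpha-1).
\]
It lowers $\psi$ by $3(\alpha-1)$, which contradicts minimality. This proves the claim.

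Now let $d=b-\hb(\gamma)$ and $\rho=\|Xd\|^2$. Compare $\gamma$ with $\gamma'$, where $\gamma_j'=\gamma_j+g_j$ and $g_j=d_j^2/\alpha$. By the Cauchy--Schwarz inequality, $b_j^2/\gamma_j'\le t_j+\alpha$. So $E(\gamma')\le E(\gamma)-\rho+\alpha p$. Also
\[
\psi(\gamma_j')-\psi(\gamma_j)\le(\alpha-1)\big(3+\log(1+g_j)\big)+1,
\]
because $(\alpha-1)\log(1/\gamma_0)\le1$ for $\alpha>1$. Minimality, Jensen's inequality and $\|d\|^2\le\kappa\rho$ give
\[
\rho\le4\alpha p+\alpha\sum_j\log(1+g_j)\le\alpha p\Big(4+\log\kappa+\log\Big(1+\frac{\rho}{\alpha p}\Big)\Big).
\]
Since $\log(1+x)\le(1+x)/2$, we obtain $\rho\le9\alpha p\log(e\kappa)$. Combine this with Theorem \ref{exact}(1), the bound $T_p\le4\alpha p^2$, and $\|X(\tb-\beta^*)\|^2\le2\|Py-X\tb\|^2+2\|P\eps\|^2$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $L=\log(e\kappa p)$, $u=10pL$ and $M=\alpha u$. We prove $E(\gamma^{(k)})\le M$ by induction. Inserting the previous estimate in the minimum that defines $E$ gives
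\[
E(\gamma^{(2)})\le\alpha p,\qquad E(\gamma^+)\le E(\gamma)+\alpha p .
\]
Assume that $E(\gamma^{(l)})\le M$ for $2\le l\le k$. Now put $\gamma_0=(\alpha-1)/M$ and
\[
\Phi(\gamma)=\ell(\gamma)+(\alpha-1)\sum_j\log(\gamma_j\vee\gamma_0).
\]

Consider one step from $\gamma=\gamma^{(l)}$. If $\gamma_j\le\gamma_0$, then $t_j\le\gamma_jM\le\alpha-1$, so $\gamma_j^+\le\gamma_j$ by \eqref{ratio}. Put $\gamma_j'=\gamma_j$ in this case, and $\gamma_j'=\gamma_j^+\vee\gamma_0$ otherwise. Each $\gamma_j'$ lies between $\gamma_j$ and $\gamma_j^+$, so \eqref{em} gives $\Phi(\gamma')\le\Phi(\gamma)$.

Moreover $\gamma^+\le\gamma'$ and $\gamma_j^+\vee\gamma_0=\gamma_j'\vee\gamma_0$. Let
\[
\nu_l=\sum_j(\gamma_j'-\gamma_j^+)=\sum_j\big(\gamma_j\wedge\gamma_0-\gamma_j^+\wedge\gamma_0\big).
\]
Then $C(\gamma^+)\preceq C(\gamma')\preceq(1+\nu_l)C(\gamma^+)$, and hence $\Phi(\gamma^+)-\Phi(\gamma')\le\nu_lE(\gamma^+)\le2M\nu_l$. The sum of the $\nu_l$ telescopes to at most $p\gamma_0$. Therefore
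\begin{equation}\label{potential}
\Phi(\gamma^{(k+1)})\le\Phi(\gamma^{(2)})+2(\alpha-1)p .
\end{equation}

Since $\|b-\hb(\gamma^{(k)})\|^2\le\kappa M$ and $(G^{-1})_{jj}\le\kappa$, we have $\gamma_j^{(2)}\le2\gamma_j^{(k+1)}+3\kappa u$. It follows that
\[
\log\frac{\det C(\gamma^{(2)})}{\det C(\gamma^{(k+1)})}\le p\log(2+6\kappa u)\le p\log(5\kappa u^2),
\]
and, if $\alpha>1$,
\[
\frac{\gamma_j^{(2)}\vee\gamma_0}{\gamma_j^{(k+1)}\vee\gamma_0}\le2+\frac{3\kappa u}{\gamma_0}\le5\kappa u^2\frac{\alpha}{\alpha-1}.
\]
Insert these bounds in \eqref{potential} and use $(\alpha-1)\log\frac{\alpha}{\alpha-1}\le1$. We get
\[
E(\gamma^{(k+1)})\le\alpha p\big(3+\log(500\kappa p^2L^2)\big)\le\alpha p\big(10+4(L-1)\big)\le M .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{var}}

\begin{proof}
Let $\rho=\|y-Py\|^2\sim\chi^2_{N-p}$. A fixed point of \eqref{update2} satisfies
\[
\gamma/v\in\F(X,y/\sqrt v),\qquad (N-\tr H)v=\|y-Hy\|^2 .
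\]
In particular $\rho/N\le v\le\|y\|^2/(N-p)$.

For the lower bounds, let $X$ be $V_\delta$ followed by $N-p$ zero rows. Fix $y$ with $\rho>0$, and take fixed points with $\gamma\ne0$ along $\delta\to0$. Pass to a subsequence on which $H$ and $v$ converge. With $i$ as in Lemma \ref{stair}, the limits satisfy $y_i^2\ge\tau_i^2v$ and $Nv\ge\sum_{l>i}y_l^2$. So this index $i$ violates the inequality
\begin{equation}\label{cascade}
Ny_i^2<\tau_i^2\sum_{l=i+1}^Ny_l^2 .
\end{equation}

Let $m=\lceil\sqrt p\rceil$, $\xi=1-p^{-1/8}$ and $W_p=N-p$. For $i=p,\dots,m+1$, define
\[
\theta_i^2=\xi\tau_i^2W_i/N,\qquad W_{i-1}=W_i+\theta_i^2 .
\]
Put $\theta_i=0$ for all other $i$, and choose $\beta^*$ with $X\beta^*=\theta$. Since $1+\xi x\ge(1+x)^\xi$ and $\tau_i$ increases,
\begin{equation}\label{energy}
\|\theta\|^2=W_m-W_p\ge(N-p)\big(\Pi^{\xi(1-m/p)}-1\big).
\end{equation}
For $m<i\le p$ we have $\theta_i^2\ge\xi\sqrt p/2$. So with probability tending to one, all the ratios $y_i^2/\theta_i^2$ and $\rho/W_p$ equal $1+O(p^{-1/4}\sqrt{\log p})$. This error is $o(1-\xi)$. On this event, \eqref{cascade} holds for all $m<i\le p$, and $\sum_{l>m}y_l^2\ge W_m/2$.

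(1) Here $\Pi\ge T_p/N\to\infty$. So \eqref{energy} gives $\|\theta\|^2\ge N\Pi^{1-o(1)}$ and $W_m/N\to\infty$. For $i\le m$ we have $y_i=\eps_i$ and $\tau_i^2\ge i$. Thus \eqref{cascade} also holds for all $i\le m$, outside a further event of probability at most $\sum_{i\ge1}e^{-iW_m/(4N)}\to0$. For each such $y$ and all small $\delta$, no fixed point has $\gamma\ne0$. Fatou's lemma provides a suitable $\delta$.

(2) Here $\log\Pi=(2+o(1))\alpha p^2/N$. On the event where \eqref{cascade} holds for $m<i\le p$, every limit of $H$ has rank at most $m$. As in the proof of Theorem \ref{riskthm}(1), $\Rk'\ge(1-o(1))\|\theta\|^2$. Now \eqref{energy} and the concavity of the logarithm give $\log(1+\Rk'/N)\ge(1-o(1))\log\Pi$.

For the upper bound, let $N'=N-(\alpha+1)p=(1-o(1))N$. Delete one of the $s$ remaining columns whenever this multiplies the residual sum of squares by at most $1+4s\alpha/N'$. Suppose that this stops with $s$ columns and residual sum of squares $\rho_s$. If $s=0$, use the fixed point $(0,\|y\|^2/N)$. Otherwise put $\bar v=\rho_s/N'$. By Lemma \ref{invariant} on the remaining columns, the set $\{v\le\bar v,\ \gamma_j\ge b_j^2/(4\alpha)\text{ for all }j\}$ is invariant under \eqref{update2}. By Lemma \ref{limit}, it contains a fixed point. In both cases
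\[
\|y-X\hb\|^2\le\rho_s(1+s\alpha/N')\le\rho e^x,\qquad x=2\alpha p(p+1)/N' .
\]
Hence $\|Py-X\tb\|^2\le\rho(e^x-1)$ and $(\Rk')^{1/2}\le(N(e^x-1))^{1/2}+p^{1/2}$. The second term is negligible because $N(e^x-1)\ge2p^2$. So $\log(1+\Rk'/N)\le(1+o(1))x$.
\end{proof}

\section{Proof of Theorem \ref{rule}}

\begin{proof}
(1) Take $X=V_\delta$ and $y=\sqrt{u/2}\,\mathbf 1$, and let $\lambda$ obey $\mathcal A$. By compactness, Lemma \ref{stair}(1) makes each $o(1)$ below uniform in $\lambda$ as $\delta\to0$.

For $\lambda_j<\infty$, let $H'$ and $H''$ be obtained from $H$ by changing $\lambda_j$ to $0$ and to $\infty$. The Sherman--Morrison formula gives
\[
H'-H''=\Big(\frac{\lambda_j}{h_j}+\frac1{D_{jj}}\Big)XDe_je_j^TDX^T=\frac{XDe_je_j^TDX^T}{h_jD_{jj}} .
\]
So $\zeta_j=y^T(H'-H'')y$. Every limit of $H'-H''$ is diagonal, with rank and norm at most one. Hence $\zeta_j\le u/2+o(1)\le u$ for small $\delta$.

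If all penalties are infinite, then $H=0$. Otherwise, summing over the finite ones,
\[
\mu(u)\tr H\le\sum_j\zeta_jh_j(1-h_j)=\sum_j\lambda_j\hb_j^2=y^TH(I-H)y\le u/8+o(1).
\]
The last step holds because a limit of $H$ has at most one diagonal entry outside $\{0,1\}$. In both cases $\tr H\le p/8+o(1)$, and
\[
\|y-Hy\|^2\ge\|y\|^2-2y^THy=\frac u2(p-2\tr H)+o(1)\ge\frac{3pu}8-o(1).
\]
This exceeds $pu/4$ for small $\delta$. If $\mu>0$ everywhere, any fixed $u$ is allowed once $p$ is large.

(2) Delete columns one at a time while a deletion raises the residual sum of squares by at most $u$. Set $\lambda_j=\infty$ on the deleted columns and $\lambda_j=0$ on the others. Each remaining column has $h_j=1$ and $\zeta_j>u$. So $\lambda$ obeys $\mathcal A$, and the loss is at most $pu$.
\end{proof}

\end{document}
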